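# An entropic transport approach to random tensor networks with interval min-cut order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random tensor network on a fixed graph, with independent complex Gaussian tensors, maximally entangled links and a common bond dimension $D\to\infty$. Its limiting entanglement spectrum depends only on a partial order $P$ that encodes the minimal cuts. For series-parallel networks, this spectrum is known to be an iterated free and classical convolution of Marchenko–Pastur laws. We ask whether the series rule and the parallel rule come from one variational principle. We attach a Marchenko–Pastur variable to each element of $P$, and maximise an *entropic transport* functional over the couplings that are independent on every antichain. We prove that the maximum equals the logarithmic transform of the spectrum if and only if $P$ is an *interval order*. For these orders, and for all orders built from them by substitution, finite systems of integral equations then determine the spectrum and the finite correction to the von Neumann entropy. The Wheatstone bridge, the smallest case that is not series-parallel, reduces to a single equation.

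## 1. Introduction

In the AdS/CFT correspondence, the Ryu–Takayanagi formula expresses the entanglement entropy of a boundary region as the area of a minimal bulk surface [RT06]. Random tensor networks (RTN) give a discrete model of this relation [HNQ+16]. At large bond dimension $D$, their entropy is $\log D$ times the size of a minimal cut, to leading order. When several minimal cuts compete, the entanglement spectrum is no longer flat, and the entropy acquires a finite correction.

The limiting spectrum was studied by Hastings [Has17]. Cheng, Lancien, Penington, Walter and Witteveen showed that two disjoint minimal cuts lead to a free multiplicative convolution [CLP+24]. Fitter, Loulidi and Nechita extracted a partial order from a maximum flow, and computed the spectrum when this order is series-parallel [FLN24]. Series composition gives a free convolution, and parallel composition gives a classical one. Hu and Nechita proved that the order is canonical and that the limiting moments count order-preserving maps into non-crossing partitions [HN25]. Xu, Fu, Qiao and Tao proved that the largest eigenvalue converges to the edge of the limiting law [XFQT26]. Related mixtures of free and classical independence are studied in [SW16, CC21]. To our knowledge, these works do not compute the limiting law outside the series-parallel class.

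Electrical networks also have a series rule and a parallel rule. Both follow from Thomson's principle, which also handles the Wheatstone bridge. In this work we ask whether the entanglement spectrum obeys such a principle. We propose one, and determine exactly the networks for which it holds.

The closest earlier result is due to Arizmendi and Johnston [AJ23], who express free convolution as an entropic optimal transport problem. Their Theorem 2.2 contains the case of our formula in which the order is a chain. We also borrow their strategy of computing an expected determinant in two ways, which builds on [MSS22]. The new ingredients here are the independence constraints along minimal cuts, a Möbius inversion that turns the network into a product of block-diagonal unitaries, and the converse statement.

Section 2 states the results, and Section 3 recalls the model. Section 4 computes the moments of an interval order, and Section 5 derives the transport formula. Section 6 proves the converse. Section 7 solves the transport problem and treats the entropy, and Section 8 gives examples. Standard tools are collected in Appendix A.

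## 2. Main results

Informally, the outcome is the following.

> Give each cluster of the network a Marchenko–Pastur label. Require the labels just behind each minimal cut to be independent, and allow any other correlation at the price of its relative entropy. The optimal coupling computes the limiting entanglement spectrum exactly when the clusters are ordered like intervals on a line.

We write $P$ for the min-cut order of the network and $\mu_P$ for its limiting spectrum (see Section 3). The Marchenko–Pastur law is $\mathrm{dMP}=\frac1{2\pi}\sqrt{4/x-1}\,\mathrm dx$ on $[0,4]$. A compactly supported probability measure $\mu$ on $[0,\infty)$ is determined by its *logarithmic transform*
$$L_\mu(t):=\int\log(1+t\lambda)\,\mathrm d\mu(\lambda),\qquad t>0 .$$

**The transport problem.** Let $(\nu_v)_{v\in P}$ be compactly supported probability measures on $[0,\infty)$, and let $\nu=\bigotimes_v\nu_v$. For $K\subseteq P$, write $x_K=(x_v)_{v\in K}$ and $x^K=\prod_{v\in K}x_v$.

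**Definition 2.1.** A probability measure $\pi$ on $[0,\infty)^P$ is *admissible* if $x_K$ has law $\bigotimes_{v\in K}\nu_v$ under $\pi$, for every antichain $K$. With $\mathrm{KL}$ denoting relative entropy, we set
$$T_{P,\nu}(t):=\sup_{\pi\text{ admissible}}\Big\{\mathbb E_\pi\log(1+t\,x^P)-\mathrm{KL}(\pi\|\nu)\Big\}.$$
We write $T_P$ when every $\nu_v$ is $\mathrm{MP}$.

The poset $\mathbf 2+\mathbf 2$ is the disjoint union of two chains with two elements each. An *interval order* is a poset with no induced copy of $\mathbf 2+\mathbf 2$.

**Theorem A.** *Let $P$ be a non-empty min-cut order. Then $L_{\mu_P}(t)=T_P(t)$ for all $t>0$ if and only if $P$ is an interval order. Otherwise, $L_{\mu_P}(t)>T_P(t)$ for all sufficiently small $t>0$.*

**Composition of networks.** Given finite posets $(Q_v)_{v\in P}$, possibly empty, the *substitution* $P[Q]$ replaces each $v$ by $Q_v$. All of $Q_u$ lies below all of $Q_v$ when $u<v$, and there are no other relations between the parts.

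**Theorem B.** *Let $P$ be a non-empty interval order, let the $Q_v$ be arbitrary finite posets, and put $\nu_v=\mu_{Q_v}$. Then $L_{\mu_{P[Q]}}(t)=T_{P,\nu}(t)$ for all $t>0$.*

The series and parallel rules of [FLN24] correspond to chains and antichains. Theorem B provides one composition rule for every interval order. The number of interval orders grows faster than exponentially in their size [BCDK10], whereas there are only exponentially many series-parallel orders.

**Explicit solution.** An interval order is covered by a sequence of antichains $K_1,\dots,K_k$ with overlaps $\Sigma_j=K_j\cap K_{j+1}$, defined in Subsection 3.2. Let $\mathbb E_j$ be conditional expectation given $x_{\Sigma_j}$ under $\nu$. For $1\le j<k$, the unknowns $\ell_j,r_j$ are functions of $x_{\Sigma_j}$. Put $\ell_0=r_k=1$ and
$$w_j:=\frac1{1+t\,\ell_{j-1}\,x^{K_j}\,r_j},\qquad 1\le j\le k .$$

**Theorem C.** *In the setting of Theorem B, for each $t>0$ the system*
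$$\ell_j=\frac{\mathbb E_j\big[w_j\,\ell_{j-1}\,x^{K_j\setminus\Sigma_j}\big]}{\mathbb E_j[w_j]},\qquad r_j=\frac{\mathbb E_j\big[w_{j+1}\,x^{K_{j+1}\setminus\Sigma_j}\,r_{j+1}\big]}{\mathbb E_j[w_{j+1}]},\qquad 1\le j<k,\tag{1}$$
*has a bounded non-negative solution. It is unique up to null sets, and is the limit of a monotone iteration. Moreover,*
$$\int\frac{\mathrm d\mu_{P[Q]}(\lambda)}{1+t\lambda}=\mathbb E_\nu[w_1].$$

The consequences for the entropy are in Corollary 7.3. For the Wheatstone bridge, whose order we denote by $\mathsf N$, the system becomes
$$g(x)=\int\frac{\mathrm{dMP}(y)}{1+t\,xg(x)\,yg(y)},\qquad\quad \int\frac{\mathrm d\mu_{\mathsf N}(\lambda)}{1+t\lambda}=\int g\,\mathrm{dMP}.\tag{2}$$

## 3. Random tensor networks

In Subsection 3.1 we recall the model and the known description of its moments. In Subsection 3.2 we fix notation for interval orders.

### 3.1. The model and its min-cut order

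Let $G$ be a finite connected graph, with multiple edges allowed, and with a non-empty set of half-edges $E_\partial=A\sqcup B$. Each vertex carries an independent standard complex Gaussian tensor, with one index in $\{1,\dots,D\}$ for each incident edge or half-edge. Contracting every edge with a normalised maximally entangled state gives a vector $\psi_G$. We put
$$\tilde\rho_A=D^{-|E_\partial|}\operatorname{Tr}_B|\psi_G\rangle\langle\psi_G| .$$

Join the half-edges in $B$ to a source and those in $A$ to a sink, and let $F$ be the maximum flow. Write $u\le v$ if every minimal cut with $v$ on its source side also has $u$ there. The equivalence classes of this preorder are the *clusters*. The *min-cut order* $P$ consists of the clusters other than those of the source and the sink.

Minimal cuts correspond to down-sets of $P$ [PQ80]. They therefore also correspond to antichains, by taking the maximal clusters on the source side. Every finite poset occurs as a min-cut order [HN25, Section 2.4]. To make the graph in that construction connected, turn the source into a vertex with more than $F$ half-edges in $B$.

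Let $\operatorname{Hom}(P,\mathrm{NC}(n))$ be the set of order-preserving maps into the lattice of non-crossing partitions, and let $S(\rho)=-\operatorname{Tr}\rho\log\rho$.

**Theorem 3.1** ([FLN24, Theorems B and C], [HN25]). *There is a compactly supported probability measure $\mu_P$ on $[0,\infty)$ such that, for all $n\geq1$,*
$$\lim_{D\to\infty}D^{(n-1)F}\,\mathbb E\operatorname{Tr}\tilde\rho_A^{\,n}=m_n(\mu_P)=|\operatorname{Hom}(P,\mathrm{NC}(n))|,$$
*where $m_n$ denotes the $n$-th moment. Moreover,*
$$\mathbb E\,S(\tilde\rho_A)=F\log D-\int\lambda\log\lambda\,\mathrm d\mu_P+o(1).$$

### 3.2. Interval orders

By Fishburn's theorem [Fis70], a finite poset is an interval order exactly when there are integers $1\le b_v\le d_v\le k$ such that
$$u<v\iff d_u<b_v .$$
We fix such a representation and set
$$K_j=\{v:\ b_v\le j\le d_v\},\qquad \Sigma_j=K_j\cap K_{j+1}.$$
Each $K_j$ is an antichain. Every antichain lies in some $K_j$, because pairwise intersecting intervals have a common point. Admissibility therefore needs to be checked only on $K_1,\dots,K_k$. We shall also use
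$$K_j\setminus\Sigma_j=\{v:d_v=j\},\qquad K_{j+1}\setminus\Sigma_j=\{v:b_v=j+1\},\qquad \sum_{j\le k}|K_j|-\sum_{j<k}|\Sigma_j|=|P|.\tag{3}$$

## 4. Moment computation

In this section we rewrite the moments of an interval order as a sum over chains in $\mathrm{NC}(n)$. We view $\mathrm{NC}(n)$ as the set of permutations on geodesics from $\mathrm{id}$ to the full cycle $\gamma$ (see Appendix A). For $\tau\le\sigma$ and a measure $\mu$, let
$$m_\mu[\tau,\sigma]=\prod_{c\text{ cycle of }\tau^{-1}\sigma}m_{\operatorname{len}(c)}(\mu).$$
For an interval order $P$ and measures $(\nu_v)$, define
$$M_n(\nu):=\sum\ \prod_{j=1}^{k-1}\operatorname{Mob}(\sigma_j^{-1}\tau_j)\prod_{v\in P}m_{\nu_v}[\tau_{b_v-1},\sigma_{d_v}],\tag{4}$$
where the sum runs over all chains
$$\mathrm{id}=\tau_0\le\sigma_1\le\tau_1\le\dots\le\sigma_{k-1}\le\tau_{k-1}\le\sigma_k=\gamma .\tag{5}$$

**Proposition 4.1.** *If $\nu_v=\mu_{Q_v}$ for all $v$, then $M_n(\nu)=m_n(\mu_{P[Q]})$.*

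*Proof.* The interval $[\tau,\sigma]$ is a product of lattices $\mathrm{NC}(\operatorname{len}(c))$, so $m_{\nu_v}[\tau,\sigma]=|\operatorname{Hom}(Q_v,[\tau,\sigma])|$. Hence $M_n(\nu)=\sum_\alpha W(\alpha)$, where $\alpha$ runs over families of maps $\alpha_v\in\operatorname{Hom}(Q_v,\mathrm{NC}(n))$. The weight $W(\alpha)$ is the sum of $\prod_j\operatorname{Mob}(\sigma_j^{-1}\tau_j)$ over the chains (5) such that each $\alpha_v$ takes its values in $[\tau_{b_v-1},\sigma_{d_v}]$.

Let $\alpha_j^-$ be the join of all values of the maps $\alpha_v$ with $d_v\le j$. Let $\alpha_j^+$ be the meet of all values of those with $b_v>j$. Since (5) is increasing, the restriction on the chain is equivalent to
$$\alpha_j^-\le\sigma_j\quad\text{and}\quad\tau_j\le\alpha_j^+\qquad(1\le j<k).$$

Sum first over $\sigma_1\in[\alpha_1^-,\tau_1]$. By the defining property of the Möbius function, this gives $\mathbf 1[\tau_1=\alpha_1^-]$. As $\alpha_1^-\le\alpha_2^-$, the condition $\tau_1\le\sigma_2$ is now redundant. Summing over $\sigma_2$ therefore gives $\mathbf 1[\tau_2=\alpha_2^-]$. Continuing in this way, we obtain
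$$W(\alpha)=\prod_{j<k}\mathbf 1[\alpha_j^-\le\alpha_j^+].$$
We have $u<v$ exactly when $d_u\le j<b_v$ for some $j$. So $W(\alpha)$ is the indicator that $\alpha$ is order-preserving on $P[Q]$. ∎

## 5. Asymptotic behaviour of determinants

This section proves Theorem B. In Subsection 5.1 we realise the numbers (4) as limiting moments of a matrix product. In Subsection 5.2 we compute an expected determinant in two ways, and in Subsection 5.3 we identify the answer with the transport value. Throughout, $P$ is an interval order and $t>0$ is fixed.

### 5.1. A block-diagonal matrix model

We first take discrete labels. Fix $q\geq 1$ and functions $\xi_v:[q]\to(0,\infty)$, and let $\nu_v$ be the law of $\xi_v$ under the uniform measure.

Put $\Omega=[q]^P$. Consider the space with orthonormal basis $[N]\times\Omega$, of dimension $M=Nq^{|P|}$. For $K\subseteq P$, a *$K$-block* is the set of basis vectors $(a,\omega)$ with a prescribed value of $\omega_K$.

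Let $\Lambda_j$ be diagonal, with entries $\prod_{v:\,b_v=j}\xi_v(\omega_v)^{1/2}$. Let $U_j$ be block diagonal, with a Haar unitary on each $\Sigma_j$-block. These blocks have size $N_j=Nq^{|P\setminus\Sigma_j|}$, and all the Haar unitaries are independent. Define
$$X=\Lambda_kU_{k-1}\Lambda_{k-1}\cdots U_1\Lambda_1 .$$

**Proposition 5.1.** *For every $n\ge1$, we have $M^{-1}\mathbb E\operatorname{Tr}(XX^*)^n\to M_n(\nu)$ as $N\to\infty$.*

*Proof.* Expand the trace in matrix entries. Let $e^j_p$ be the basis index at $\Lambda_j$ in the $p$-th copy of $X$, and let $\bar e^j_p$ be the corresponding index in the $p$-th copy of $X^*$. The trace imposes $\bar e^1=e^1$ and $\bar e^k=e^k\circ\gamma$. In a non-zero term, $e_p^j$ and $e_p^{j+1}$ lie in the same $\Sigma_j$-block, and so do $\bar e_p^j$ and $\bar e_p^{j+1}$.

Apply the Weingarten formula to each block of $U_j$. This gives a sum over $\sigma_j,\tau_j\in\mathcal S_n$ with the constraints
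$$\bar e^j=e^j\circ\sigma_j,\qquad \bar e^{j+1}=e^{j+1}\circ\tau_j .$$
The block of $\bar e^j_p$ is then constant along each cycle of $\sigma_j^{-1}\tau_j$. The weight is a product of Weingarten functions, one for each block. Their leading terms are multiplicative over cycles, so the weight is
$$N_j^{-n-|\sigma_j^{-1}\tau_j|}\big(\operatorname{Mob}(\sigma_j^{-1}\tau_j)+o(1)\big),$$
whichever blocks occur.

Put $\tau_0=\mathrm{id}$ and $\sigma_k=\gamma$. The sum over the $[N]$-coordinates at level $j$ gives $N^{n-|\tau_{j-1}^{-1}\sigma_j|}$. After division by $M$, the exponent of $N$ is
$$n-1-\sum_{j\le k}|\tau_{j-1}^{-1}\sigma_j|-\sum_{j<k}|\sigma_j^{-1}\tau_j| .\tag{6}$$
By the triangle inequality this is at most zero, with equality exactly for the chains (5).

Fix such a chain and an element $v$, and sum over the $v$-coordinates of the indices. Each level $j\notin[b_v,d_v]$ gives $q^{n-|\tau_{j-1}^{-1}\sigma_j|}$. On the levels $b_v,\dots,d_v$, the $v$-coordinates do not depend on $j$. Call them $z,\bar z\in[q]^n$. They satisfy $\bar z=z\circ\rho$ for every $\rho$ in the segment of (5) from $\tau:=\tau_{b_v-1}$ to $\sigma:=\sigma_{d_v}$.

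Every cycle of $\tau^{-1}\rho$ lies inside a cycle of $\tau^{-1}\sigma$. The constraints thus say that $\bar z$ is constant on the cycles of $\tau^{-1}\sigma$, and that $z=\bar z\circ\tau^{-1}$. Summing the weight $\prod_p\xi_v(\bar z_p)$ gives
$$q^{n-|\tau^{-1}\sigma|}\,m_{\nu_v}[\tau,\sigma].$$

It remains to collect the powers of $q$ belonging to $v$, including those in $M$ and in the $N_j$ with $v\notin\Sigma_j$. The exponent is (6), with the segment from $\tau$ to $\sigma$ replaced by a single step. On a geodesic this is zero. What is left is (4). ∎

Since $\|X\|^2\le\prod_v\max\xi_v$, the mean spectral measure of $XX^*$ converges to a measure $\mu_\nu$ with moments $M_n(\nu)$. This measure is supported in $[0,\prod_v\max\xi_v]$.

### 5.2. The expected determinant

Let $\langle\cdot\rangle$ be the uniform average over $\Omega$, and let $h(p)=-p\log p-(1-p)\log(1-p)$. A family of functions $f_j:[q]^{K_j}\to[0,1]$ is *consistent* if
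$$\langle f_j\mid\omega_{\Sigma_j}\rangle=\langle f_{j+1}\mid\omega_{\Sigma_j}\rangle=:\bar f_j\qquad(1\le j<k).$$
For a consistent family, put
$$\mathcal B(f)=\sum_{j\le k}\langle h(f_j)\rangle-\sum_{j<k}\langle h(\bar f_j)\rangle+\langle f_1\rangle\log t+\sum_{v}\langle f_{b_v}\log\xi_v\rangle .$$

**Proposition 5.2.** *We have $L_{\mu_\nu}(t)=\max_f\mathcal B(f)$, where the maximum is over consistent families.*

*Proof.* Let $Y=\log\det(1+tXX^*)$. By Proposition 5.1, $\mathbb EY/M\to L_{\mu_\nu}(t)$.

The function $s\mapsto\log(1+ts^2)$ is $\sqrt t$-Lipschitz. By the Hoffman–Wielandt inequality for singular values, $Y$ is a $\sqrt{tM}$-Lipschitz function of $X$ in the Hilbert–Schmidt norm. It is therefore an $O(\sqrt N)$-Lipschitz function of the Haar unitaries, each of which has size at least $N$. Concentration of measure (Appendix A) gives $\mathbb P(Y-\mathbb EY\ge r)\le e^{-cr^2}$, with $c>0$ independent of $N$. Hence $0\le\log\mathbb Ee^Y-\mathbb EY=O(1)$, and
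$$L_{\mu_\nu}(t)=\lim_{N\to\infty}\frac1M\log\mathbb E\det(1+tXX^*).\tag{7}$$

We now compute the same expectation exactly. Write $\det(1+tXX^*)=\sum_{|I|=|I'|}t^{|I|}|\det X_{I',I}|^2$, and expand each minor by the Cauchy–Binet formula. The law of $U_j$ is invariant under multiplication by diagonal unitaries on either side, so its distinct minors are orthogonal in $L^2$. A minor of order $r$ of a Haar unitary of size $N_j$ has mean square modulus $\binom{N_j}{r}^{-1}$, by unitarity and symmetry. Consequently,
$$\mathbb E\det(1+tXX^*)=\sum_{I_1,\dots,I_k}t^{|I_1|}\prod_{j\le k}\det(\Lambda_j^2)_{I_j,I_j}\prod_{j<k}\ \prod_{\Sigma_j\text{-blocks }Z}\binom{N_j}{|I_j\cap Z|}^{-1}.$$
The sum runs over sets of basis vectors with $|I_j\cap Z|=|I_{j+1}\cap Z|$ for every $\Sigma_j$-block $Z$.

Let $f_j$ record the fraction of each $K_j$-block that belongs to $I_j$. The restriction on the sets is exactly the consistency of $f$. By Stirling's formula, the terms with a given $f$ add up to $\exp(M\mathcal B(f)+O(\log N))$, uniformly in $f$.

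Only polynomially many families $f$ occur. They become dense in the rational polytope of consistent families. Indeed, if a consistent $f$ has common denominator $d$, then $\frac dN\lfloor\frac Nd\rfloor f$ occurs. Since $\mathcal B$ is continuous, the limit (7) equals $\max\mathcal B$. ∎

### 5.3. From occupation numbers to couplings

We begin with an observation on Definition 2.1. Suppose that each $\nu_v$ is the law of a function $\xi_v$ on some probability space. Then $T_{P,\nu}$ can equally be computed with admissible couplings of these spaces. In one direction, pushing a coupling forward preserves admissibility and does not increase relative entropy. In the other, an admissible density $p(x)$ lifts to the admissible density $p(\xi(\omega))$, which has the same relative entropy.

The next proof uses the classical gluing of consistent marginals, which goes back to Vorob'ev [Vor62].

**Proposition 5.3.** *For the discrete labels above, $\max_f\mathcal B(f)=T_{P,\nu}(t)$.*

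*Proof.* For $y>0$ we have $\log(1+y)=\max_{p\in[0,1]}\{p\log y+h(p)\}$. Let $H$ denote Shannon entropy. It follows that $T_{P,\nu}(t)$ is the maximum of
$$\mathbb E\Big[\beta\log\Big(t\prod_v\xi_v(\omega_v)\Big)\Big]+H(\beta,\omega)-|P|\log q\tag{8}$$
over random pairs $(\beta,\omega)\in\{0,1\}\times\Omega$ for which every $\omega_{K_j}$ is uniform.

Given such a pair, the functions $f_j=\mathbb P(\beta=1\mid\omega_{K_j})$ are consistent. The first term of (8) equals the last two terms of $\mathcal B(f)$. By the chain rule and (3),
$$H(\beta,\omega)\le H(\beta,\omega_{K_1})+\sum_{j<k}H(\omega_{K_{j+1}}\mid\beta,\omega_{\Sigma_j})=\sum_{j\le k}\langle h(f_j)\rangle-\sum_{j<k}\langle h(\bar f_j)\rangle+|P|\log q .$$
So (8) is at most $\mathcal B(f)$.

Conversely, a consistent $f$ defines a law for each $(\beta,\omega_{K_j})$, and consecutive laws agree on $(\beta,\omega_{\Sigma_j})$. Sample $(\beta,\omega_{K_1})$ first. For $j=1,\dots,k-1$, sample the coordinates in $K_{j+1}\setminus\Sigma_j$ from their conditional law given $(\beta,\omega_{\Sigma_j})$. By (3), these coordinates have not been sampled before. The resulting pair has the prescribed marginals and attains equality above. ∎

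*Proof of Theorem B.* Let $\xi_v$ be the quantile function of $\nu_v=\mu_{Q_v}$ on $[0,1]$. Choose positive, uniformly bounded functions $\xi_v^{(q)}$, constant on the intervals $(\frac{i-1}q,\frac iq]$, that converge to $\xi_v$ in $L^1$. Let $\nu_v^{(q)}$ be their laws. Propositions 5.2 and 5.3 give
$$L_{\mu_{\nu^{(q)}}}(t)=T_{P,\nu^{(q)}}(t).$$

Compute the transport values for $\nu^{(q)}$ and $\nu$ on $[0,1]^P$. Admissible couplings have uniform marginals, so
$$|T_{P,\nu^{(q)}}(t)-T_{P,\nu}(t)|\le Ct\sum_v\|\xi_v^{(q)}-\xi_v\|_1\longrightarrow0 .$$
On the other side, $M_n(\nu^{(q)})\to M_n(\nu)=m_n(\mu_{P[Q]})$ by (4) and Proposition 4.1. The supports are uniformly bounded, so $L_{\mu_{\nu^{(q)}}}(t)\to L_{\mu_{P[Q]}}(t)$. ∎

## 6. Results for orders containing $\mathbf 2+\mathbf 2$

Taking each $Q_v$ to be a point in Theorem B proves one direction of Theorem A. We now prove the other, by showing that the third moment detects every copy of $\mathbf 2+\mathbf 2$. In this section $P$ is an arbitrary finite poset.

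Let $\mathcal U$ be the family of subsets of $P$ that contain no chain of three elements. In the comparability graph of $U\in\mathcal U$, let $i(U)$ be the number of isolated points, and let $c(U)$ be the number of components with at least two points. Then $P$ contains an induced $\mathbf 2+\mathbf 2$ exactly when $c(U)\ge2$ for some $U\in\mathcal U$.

**Lemma 6.1.** *The moment $m_2(\mu_P)$ is the number of antichains of $P$, and*
$$m_3(\mu_P)=\sum_{U\in\mathcal U}4^{i(U)}3^{c(U)} .$$

*Proof.* The lattice $\mathrm{NC}(2)$ is a chain with two elements. So $m_2$ counts down-sets, or equivalently antichains.

The lattice $\mathrm{NC}(3)$ has a bottom, a top, and three incomparable middle elements. Under an order-preserving map, the set $C$ sent to the middle level is order-convex, and each component of $C$ receives one of three values. An element outside $C$ goes to the bottom if it lies below an element of $C$, and to the top if it lies above one. Let $C^\perp$ be the set of remaining elements. The part of $C^\perp$ sent to the bottom is an arbitrary down-set of $C^\perp$, which we encode by an antichain $K\subseteq C^\perp$. Conversely, all such choices give order-preserving maps.

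The map $C\mapsto U_0=\min C\cup\max C$ is a bijection from the convex sets to $\mathcal U$, with the convex hull as its inverse. It preserves both the number of components and the set $C^\perp$. Put $U=U_0\sqcup K$. For a given $U\in\mathcal U$, the set $K$ is an arbitrary set of isolated points of $U$. Each isolated point thus contributes $3+1$, and each other component contributes $3$. ∎

**Proposition 6.2.** *As $t\downarrow0$,*
$$L_{\mu_P}(t)-T_P(t)\ \ge\ t^3\sum_{U\in\mathcal U,\ c(U)\ge2}4^{i(U)}\big(3^{c(U)-1}-2^{c(U)-1}\big)-O(t^4).$$

*Proof.* Define
$$y=\sum_{K\text{ antichain}}\ \prod_{v\in K}(x_v-1),$$
where the empty antichain is included. Every admissible $\pi$ satisfies $\mathbb E_\pi y=1$. Apply the Gibbs variational inequality to $\log(1+tx^P)-ty$, and then use $\log s\le s-1$. This gives
$$T_P(t)\le t-1+\mathbb E_\nu\big[(1+tx^P)e^{-ty}\big].\tag{9}$$

For $x\sim\mathrm{MP}$ and $\eta=x-1$, we have $\mathbb E\eta=0$, $\mathbb E\eta^2=\mathbb E\eta^3=\mathbb E[x\eta]=1$ and $\mathbb E[x\eta^2]=2$. Hence $\mathbb E_\nu y^2=\mathbb E_\nu[x^Py]=m_2(\mu_P)$, and (9) becomes
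$$T_P(t)\le t-\frac{m_2(\mu_P)}2\,t^2+\Big(\frac12\mathbb E_\nu[x^Py^2]-\frac16\mathbb E_\nu y^3\Big)t^3+O(t^4).$$

The quantity $\mathbb E_\nu[x^Py^2]$ is the sum of $2^{|K\cap K'|}$ over pairs of antichains. Group the pairs by $U=K\cup K'\in\mathcal U$. An isolated point of $U$ contributes $1+1+2$. Any other component is a connected bipartite graph, and can be split between $K$ and $K'$ in two ways. Therefore
$$\mathbb E_\nu[x^Py^2]=\sum_{U\in\mathcal U}4^{i(U)}2^{c(U)} .$$

Next, $\mathbb E_\nu y^3$ counts the triples of antichains in which no point is covered exactly once. Any two covered points then lie in a common antichain, so the union of the triple is an antichain. Each of its points can be covered in four ways, and so
$$\mathbb E_\nu y^3=\sum_{U\in\mathcal U,\ c(U)=0}4^{i(U)} .$$

Compare with $L_{\mu_P}(t)=t-\frac{m_2}2t^2+\frac{m_3}3t^3+O(t^4)$, using Lemma 6.1. The terms with $c(U)\le1$ cancel, and the others give the stated sum. ∎

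If $P$ is not an interval order, the sum in Proposition 6.2 is at least $1$. This completes the proof of Theorem A.

**Remark 6.3.** The poset $\mathbf 2+\mathbf 2$ is itself series-parallel, so Theorem B computes its spectrum in two steps. Theorem A says that these steps cannot be merged into one coupling of four labels. The pattern is that of a Bell experiment: two pairs of incompatible observables, with each member of one pair compatible with each member of the other.

## 7. The optimal coupling and the entanglement entropy

We return to the setting of Theorem B. Subsection 7.1 proves Theorem C, and Subsection 7.2 turns to the entropy. When $P$ is a chain, (1) is the usual system of subordination equations for free multiplicative convolution, and the optimal coupling is the one found in [AJ23].

### 7.1. Solving the transport problem

**Proposition 7.1.** *Let $R_v=\max\operatorname{supp}\nu_v$. Iterate the right-hand side of (1), starting from $\ell_j=0$ and $r_j=\prod_{b_v>j}R_v$. Then the $\ell_j$ increase and the $r_j$ decrease to a bounded non-negative solution.*

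*Proof.* For a bounded random variable $Z\ge0$ and a number $s\ge0$, put
$$\Phi(Z,s)=\frac{\mathbb E[Z/(1+sZ)]}{\mathbb E[1/(1+sZ)]}\in[0,\sup Z].$$
We have $\Phi(Z,0)=\mathbb EZ$ and $1+s\Phi(Z,s)=1/\mathbb E[(1+sZ)^{-1}]$. So $\Phi$ is non-decreasing in $Z$.

It is also non-increasing in $s$. Indeed, $\Phi$ is a weighted mean of $Z$. Passing from $s$ to $s'>s$ multiplies the weight by $(1+sZ)/(1+s'Z)$, which is a decreasing function of $Z$.

With $x_{\Sigma_j}$ held fixed, (1) reads
$$\ell_j=\Phi\big(\ell_{j-1}x^{K_j\setminus\Sigma_j},\ tx^{\Sigma_j}r_j\big),\qquad r_j=\Phi\big(x^{K_{j+1}\setminus\Sigma_j}r_{j+1},\ tx^{\Sigma_j}\ell_j\big).$$
The iteration preserves the box $0\le\ell_j\le\prod_{d_v\le j}R_v$, $0\le r_j\le\prod_{b_v>j}R_v$. It is monotone for the order in which $\ell$ increases and $r$ decreases, and it starts at the least element of the box. It therefore converges pointwise. The limit is a solution, by dominated convergence. ∎

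Given any bounded non-negative solution of (1), put
$$\bar w_j=\frac1{1+t\,\ell_j\,x^{\Sigma_j}\,r_j},\qquad w=\frac{w_1\cdots w_k}{\bar w_1\cdots\bar w_{k-1}} .$$

**Proposition 7.2.** *The measure $\pi^*=(1+tx^P)\,w\,\nu$ is the unique optimiser in Definition 2.1, and*
$$T_{P,\nu}(t)=\sum_{j<k}\mathbb E_\nu\log\bar w_j-\sum_{j\le k}\mathbb E_\nu\log w_j .\tag{10}$$

*Proof.* Apply $\mathbb E_j$ to the identity $w_j(1+t\ell_{j-1}x^{K_j}r_j)=1$, and to its analogue for $w_{j+1}$. By (1), we get
$$\mathbb E_jw_j=\bar w_j=\mathbb E_jw_{j+1}.\tag{11}$$
Integrating over the variables with $d_v=i$ therefore gives
$$\mathbb E_i\Big[\frac{w_i}{\bar w_i}\Big]=1,\qquad \mathbb E_i\Big[\frac{w_i}{\bar w_i}\,\ell_{i-1}\,x^{K_i\setminus\Sigma_i}\Big]=\ell_i .\tag{12}$$
The mirror identities hold for $w_{i+1}/\bar w_i$ and $r_i$, when we integrate over the variables with $b_v=i+1$.

Fix $j$. Use (12) successively for $i=1,\dots,j-1$, and the mirror identities for $i=k-1,\dots,j$. At each step, the variables being integrated occur in no other remaining factor. We obtain
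$$\mathbb E_\nu[w\mid x_{K_j}]=w_j,\qquad \mathbb E_\nu[tx^Pw\mid x_{K_j}]=t\,\ell_{j-1}x^{K_j}r_j\,w_j=1-w_j .\tag{13}$$
So $\pi^*$ is an admissible probability measure.

The function $\log w$ is a sum of bounded functions, each depending only on an antichain. Its mean is thus the same under all admissible couplings. For every admissible $\pi$ of finite relative entropy, it follows that
$$\mathbb E_\pi\log(1+tx^P)-\mathrm{KL}(\pi\|\nu)=-\mathbb E_\nu\log w-\mathrm{KL}(\pi\|\pi^*).$$
This proves both claims. ∎

*Proof of Theorem C.* Existence is Proposition 7.1. By Proposition 7.2, all solutions give the same $w$ almost everywhere. The integrations (12) and their mirror images show that
$$\ell_j=\mathbb E_j\Big[w\prod_{d_v\le j}x_v\Big]\Big/\mathbb E_j[w],$$
and similarly for $r_j$. This proves uniqueness.

By Theorem B, for all $s>0$,
$$L_{\mu_{P[Q]}}(s)\ge\mathbb E_{\pi^*}\log(1+sx^P)-\mathrm{KL}(\pi^*\|\nu),$$
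with equality at $s=t$. Both sides are differentiable, so their derivatives agree at $t$. Together with (13), this gives
$$\int\frac{\mathrm d\mu_{P[Q]}(\lambda)}{1+t\lambda}=\mathbb E_{\pi^*}\frac1{1+tx^P}=\mathbb E_\nu w=\mathbb E_\nu w_1 .\qquad∎$$

### 7.2. Entanglement entropy

**Corollary 7.3.** *Suppose that the min-cut order of $G$ is $P[Q]$, with $P$ a non-empty interval order, and put $\nu_v=\mu_{Q_v}$. Then*
$$\mathbb E\,S(\tilde\rho_A)=F\log D-\int_0^\infty\frac{\log(1+t)-T_{P,\nu}(t)}{t^2}\,\mathrm dt+o(1),$$
*where $T_{P,\nu}$ is given by (10). If $P'$ is an interval order obtained from $P$ by adding relations, then the integral for $P'[Q]$ is at most the integral for $P[Q]$.*

*Proof.* Integration by parts gives
$$\lambda\log\lambda=\int_0^\infty\frac{\lambda\log(1+t)-\log(1+t\lambda)}{t^2}\,\mathrm dt .$$
Uniformly for bounded $\lambda\geq0$, the numerator is $O(t^2)$ at zero and $O(\log t)$ at infinity. We may therefore integrate against $\mu_{P[Q]}$, which has mean one, and apply Theorems 3.1 and B.

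Adding relations removes antichains, and so enlarges the set of admissible couplings. Hence $T_{P',\nu}\ge T_{P,\nu}$. ∎

The last statement is an analogue of Rayleigh monotonicity. Among interval orders on the same clusters, forcing two clusters to be cut in a fixed order cannot increase the entropy deficit.

## 8. Examples of networks

We first recover the two known rules, and then treat networks to which they do not apply.

### 8.1. Series and parallel networks

If $P$ is an antichain, the only admissible coupling is $\nu$. Theorem B then gives the classical multiplicative convolution of the $\nu_v$.

If $P$ is a chain, every coupling is admissible. By [AJ23, Theorem 2.2], $T_{P,\nu}$ is then the logarithmic transform of their free multiplicative convolution. Joining two networks in series creates one new cluster between them. The resulting order is a substitution into a chain of three elements, with a point in the middle. This gives the rule $\mu_1\boxtimes\mathrm{MP}\boxtimes\mu_2$ of [FLN24].

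### 8.2. The Wheatstone bridge

Take four tensors $a,b,c,d$ with edges $ac$, $bc$ and $bd$. Let $B$ consist of one half-edge at $a$ and two at $b$. Let $A$ consist of two half-edges at $c$ and one at $d$.

The maximum flow is $3$ and saturates every edge. The min-cut order is
$$\mathsf N=\{a<c,\ \ b<c,\ \ b<d\},$$
which is the smallest poset that is not series-parallel. With the source and the sink added, its diagram is a Wheatstone bridge with two subdivided arms.

**Proposition 8.1.** *For each $t>0$, the first equation in (2) has a measurable solution $g:[0,4]\to[0,1]$, unique up to null sets. This solution satisfies the second equation in (2).*

*Proof.* Take $K_1=\{a,b\}$, $K_2=\{a,d\}$ and $K_3=\{c,d\}$. The system (1) is symmetric under reversal, so uniqueness gives $\ell_1=r_2=:g$.

The number $u=\int(1+sy)^{-1}\mathrm{dMP}(y)$ is the only non-negative root of $u(1+su)=1$. So $\Phi(Z,s)=u$ when $Z\sim\mathrm{MP}$. The equation for $\ell_1$ therefore says that $g=\mathbb E_1w_1$. By (11) we get $g=\mathbb E_1w_2$, which is the first equation in (2). Theorem C gives the second.

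Conversely, let $g$ solve the first equation. For $y\sim\mathrm{MP}$, put $\ell_1=r_2=g$ and $r_1(x)=\ell_2(x)=\Phi\big(yg(y),\,txg(x)\big)$. Then $g\,(1+txr_1g)=1$. This identifies $g$ with the root $u$ for $s=txr_1$, so (1) holds. Uniqueness now follows from Theorem C. ∎

Expanding (2) at $t=0$ gives
$$g(x)=1-xt+(3x^2+2x)t^2-(12x^3+14x^2+19x)t^3+(55x^4+90x^3+160x^2+276x)t^4+O(t^5).$$
The first moments of $\mu_{\mathsf N}$ are thus $1,\ 8,\ 107,\ 1816$. They agree with a direct count of $\operatorname{Hom}(\mathsf N,\mathrm{NC}(n))$ for $n\le4$.

### 8.3. Diagonal strips of the 2D lattice

Consider a brickwork network on $W$ wires, of depth $J\ge2$. For $1\le i<W$ and $1\le j\le J$ with $i\equiv j \pmod 2$, a tensor $(i,j)$ acts on the wires $i$ and $i+1$ at time $j$. The inputs form $B$ and the outputs form $A$. The wires carry a maximum flow that saturates every edge, and
$$(i,j)\le(i',j')\iff j'-j\ge|i'-i| .$$

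For $W=5$, the first two layers form a copy of $\mathsf N$, so the order is never series-parallel. It is an interval order at every depth. To see this, assign $[j-\frac12,j+\frac12]$ to $(i,j)$ when $i\in\{1,4\}$, and the point $\{j\}$ when $i\in\{2,3\}$. With the maximal antichains as the $K_j$, every overlap is a single element. Theorem C therefore determines the spectrum through functions of one variable.

For $W\ge6$, the chains $(1,1)<(2,2)$ and $(5,1)<(4,2)$ form a copy of $\mathbf 2+\mathbf 2$. By Theorem A, the transport formula fails.

## 9. Conclusion

The series and parallel rules for the limiting entanglement spectrum are two cases of one entropic transport principle. With one Marchenko–Pastur label per cluster, the principle is exact precisely for interval orders. Combined with substitution, it determines the spectrum and the entropy correction for a class that contains all series-parallel networks, the Wheatstone bridge, and five-wire brickwork networks of any depth.

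The method does not reach every network. The zigzag with five elements is neither an interval order nor a non-trivial substitution, and we have no formula for its spectrum. We have also proved the inequality $L_{\mu_P}(t)\ge T_P(t)$ for general $P$ only when $t$ is small. We do not know whether it holds for all $t>0$.

## Appendix A. Basics on non-crossing partitions and Haar unitaries

**Non-crossing partitions** [NS06, Lectures 9, 10 and 23]. For $\sigma\in\mathcal S_n$, let $|\sigma|$ be $n$ minus the number of cycles of $\sigma$. Then $|\sigma^{-1}\tau|$ is a metric. Write $\sigma\le\tau$ if $|\sigma|+|\sigma^{-1}\tau|=|\tau|$. The permutations below $\gamma=(1\,2\cdots n)$ form a lattice isomorphic to $\mathrm{NC}(n)$.

For $\sigma\le\tau$ in this lattice, the interval $[\sigma,\tau]$ is isomorphic to $\prod_c\mathrm{NC}(\operatorname{len}(c))$, where $c$ runs over the cycles of $\sigma^{-1}\tau$. The Möbius function of this interval is $\operatorname{Mob}(\sigma^{-1}\tau)$, where
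$$\operatorname{Mob}(\rho)=\prod_{c\text{ cycle of }\rho}(-1)^{\operatorname{len}(c)-1}\,\mathrm{Cat}_{\operatorname{len}(c)-1}$$
and $\mathrm{Cat}_j$ is the $j$-th Catalan number. If $\sigma\le\rho\le\tau$, then every cycle of $\sigma^{-1}\rho$ lies inside a cycle of $\sigma^{-1}\tau$.

**Weingarten formula** [CŚ06]. For a Haar unitary $U$ of size $d\ge n$,
$$\mathbb E\prod_{p=1}^nU_{a_pb_p}\overline{U_{a'_pb'_p}}=\sum_{\sigma,\tau\in\mathcal S_n}\mathbf 1[b'=b\circ\sigma]\,\mathbf 1[a'=a\circ\tau]\,\mathrm{Wg}_d(\sigma^{-1}\tau),$$
where $\mathrm{Wg}_d(\rho)=d^{-n-|\rho|}\big(\operatorname{Mob}(\rho)+O(d^{-2})\big)$. A monomial with unequal numbers of entries of $U$ and $\overline U$ has mean zero.

**Concentration** [MM13]. Let $Y$ be a real function of independent Haar unitaries, each of size at least $N$. Suppose that $Y$ is $\kappa$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt distances. Then, for an absolute constant $c>0$ and all $r>0$,
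$$\mathbb P(Y\ge\mathbb EY+r)\le\exp(-cNr^2/\kappa^2).$$
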